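# How Far Can Communities Lower the Satisfiability Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of random industrial SAT of Barak-Pelleg, Berend and Saunders, the variables are divided into communities of equal size. They showed that clauses contained in a single small community can drive the satisfiability threshold to zero. We determine, for long clauses, how much of this effect survives when there are no such clauses.

Suppose that all clauses have length $k$, that each meets at least two communities, and that the number of communities tends to infinity. We prove that, as $k\to\infty$, the threshold is at least
$$2^k\ln2-(1+o(1))\,\frac{(3/2)^{k-1}}{k},$$
uniformly in the community size and in the mixture of clause types. The bound is attained, including its constant, when communities have $k-1$ variables and each clause consists of a whole community and one further variable. Thus, for large $k$, community structure can lower the threshold by an amount exponential in $k$ and still leave it positive.

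## 1 Introduction

An instance of $k$-SAT is a conjunction of $m$ clauses over $n$ Boolean variables, each clause being a disjunction of literals on $k$ distinct variables. It is SAT if some assignment satisfies all clauses, and UNSAT otherwise. Its *density* is $\alpha=m/n$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

When the clauses are uniform and independent, there is a threshold $r_k$ such that the instance is SAT w.h.p. for $\alpha<r_k$ and UNSAT w.h.p. for $\alpha>r_k$. This was proved for large $k$ in [8], and recently for all $k\ge3$ in [4, 17]. The value of $r_k$ was determined for all $k\ge3$ in [2]. Achlioptas and Peres [1] showed that $r_k=2^k\ln2-O(k)$, and by [6, 14],
$$r_k=2^k\ln2-\tfrac12(1+\ln2)+o(1),\qquad k\to\infty.$$

Instances from applications often have a community structure. Giráldez-Cru and Levy [11] proposed a random model of this feature, and observed experimentally that strong communities lower the threshold. Barak-Pelleg, Berend and Saunders [3] generalized the model. They proved that the threshold vanishes if communities have size $o(\ln n)$ and a positive proportion of the clauses lie inside single communities. All their results on lowering the threshold rely on finding a community that is UNSAT on its own.

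We ask how far these results extend when that obstruction is absent, namely when every clause meets at least two communities. For large $k$ and a growing number of communities, we show that the threshold can fall below $r_k$ by $(1+o(1))(3/2)^{k-1}/k$, and by no more. We know of no earlier example in this model whose threshold was proved to lie strictly between $0$ and $r_k$.

Our upper bound counts locally maximal solutions, as in [9, 14]. For the lower bound we follow the logarithm of a count of solutions as clauses are added, in the spirit of [13]. The closest earlier argument is that of He, Li and Yang [12] for uniform $k$-SAT below condensation. They combine a bound on pairs of solutions with atypical overlap, valid under deletions, with a recursion along deletion paths. Our proof has the same overall plan. Removing and restoring the clauses at a variable, followed by a variance inequality, appears in [17], and the idea of discounting solutions in large clusters comes from [5, 6]. What we add are entropy estimates that are uniform in the community structure, time-dependent weights, and a recursion that works even if a clause has only one variable outside a given community.

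Section 2 recalls the model. The results are stated in Section 3 and proved in Section 4, with two calculations deferred to Appendix A.

## 2 The Model of Random Industrial SAT

We use the notation of [3]. The $n=Bh$ variables are partitioned into $B$ *communities* of size $h$. A *type* of length $k$ is a non-increasing tuple $\mathbf K=(k_1,\dots,k_\ell)$ of positive integers with sum $k$. To draw a clause from the measure $P_{\mathbf K}$, choose $\ell$ distinct communities uniformly, choose $k_l$ distinct variables uniformly from the $l$-th of them, and give the variables independent fair signs. The $\ell$ groups of literals are the *parts* of the clause.

For a fixed mixture $P=\sum p_{\mathbf K}P_{\mathbf K}$, an instance in $F(n,m,B,P)$ consists of $m$ independent clauses with law $P$. All parts are assumed to have size at most $h$.

**Definition 2.1.** The measure $P$ is *split of length $k$* if all its types have length $k$ and at least two parts.

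**Example 2.2.** Let $k=4$ and $h=3$. The clause $v_4\vee\bar v_5\vee v_6\vee\bar v_{11}$ has type $(3,1)$. It uses the whole second community and one variable of the fourth.

Given $h=h(n)$, let $r(P,h)$ be the supremum of the densities at which the instance is SAT w.h.p., and $r^*(P,h)$ the infimum of those at which it is UNSAT w.h.p. Clearly $r(P,h)\le r^*(P,h)$. We do not prove that they are equal. All our statements about "the threshold" apply to both.

## 3 The Main Results

Put
$$\Delta_k=\frac{(3/2)^{k-1}}{k}.$$

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $k_0$ such that the following hold for $k\ge k_0$.*

*(a) If $P$ is split of length $k$ and $h(n)=o(n)$, then*
$$r(P,h)\ge2^k\ln2-(1+\varepsilon)\Delta_k.$$

*(b) If $P=P_{(k-1,1)}$ and $h\ge k-1$ is fixed, then both $r(P,h)$ and $r^*(P,h)$ are within $\varepsilon\Delta_k$ of*
$$2^k\ln2-(3/4)^{h-k+1}\Delta_k.$$

Taking $h=k-1$ in (b) shows that (a) is best possible. Both parts follow from a formula for arbitrary split mixtures. Call $h$ *tight* if $k-1\le h\le1.01k$. For tight $h$, define
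$$\lambda(j)=h\sum_{\mathbf K}p_{\mathbf K}\sum_l\left(1-\frac{\binom{h-j}{k_l}}{\binom h{k_l}}\right),\qquad 
\gamma=\sum_{j=1}^h\binom hj2^{-\lambda(j)},\qquad \Gamma=\frac{2^{k-1}\gamma}{h}.$$
If $h$ is not tight, or tends to infinity, put $\Gamma=0$.

**Theorem 3.2.** *For every $\varepsilon>0$ there is a $k_0$ with the following property. Let $P$ be split of length $k\ge k_0$. Let $h$ either be fixed, or tend to infinity with $h=o(n)$. Let $\mathcal I$ be a random instance in $F(n,\alpha n,B,P)$.*

*(a) If $\alpha<2^k\ln2-\Gamma-\varepsilon\Delta_k$, then $\mathcal I$ is SAT w.h.p.*

*(b) If $\alpha>2^k\ln2-\Gamma+\varepsilon\Delta_k$, then $\mathcal I$ is UNSAT w.h.p.*

Table 1 compares these results with the single-community case.

| Clause types | Community size | Threshold |
|---|---|---|
| $(k)$ has positive weight | $o(\ln n)$ | $0$, by [3] |
| any split mixture | $o(n)$ | at least $2^k\ln2-(1+o(1))\Delta_k$ |
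| $(k-1,1)$ | $k-1$ | $2^k\ln2-(1+o(1))\Delta_k$ |
| any split mixture | $o(n)$, not tight | $2^k\ln2-o(\Delta_k)$ |

*Table 1: Thresholds for clauses of length $k$. In the last column, $k\to\infty$.*

**Remark 3.3.** Near density $2^k\ln2$, the number $\gamma$ is approximately the expected number of ways to change a given solution inside a given community. Take the type $(k-1,1)$ with $h=k-1$, and flip $j$ variables of a community. The clauses having their large part there remain satisfied with probability about $2^{-h}$, and those having their small part there with probability about $2^{-j}$. Summing over all flips gives about $(3/4)^h$.

## 4 Proofs

Throughout, $0<\varepsilon<1$, $k$ is large in terms of $\varepsilon$, and $n$ is large. Constants in $O(\cdot)$ are absolute. From now on, $o(\cdot)$ refers to $n\to\infty$, uniformly in the assignments and times involved, while $o_k(\cdot)$ refers to $k\to\infty$, uniformly in $P$ and $h$. Put
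$$\omega=2^{-k}\Delta_k=\frac{(3/4)^{k-1}}{2k},\qquad \eta=0.74^k,\qquad \nu=0.77^k,\qquad a=2^{-k}\alpha,\qquad s=\ln2-a.$$
The ratios $\eta/\omega$ and $\omega/\nu$ are exponentially small in $k$. Since $B\to\infty$, choosing the communities of a clause independently, rather than distinct, changes probabilities by $o(1)$.

Let clauses arrive as a Poisson process with intensity $\alpha nP$ per unit time. Let $F_t$ be the formula at time $t\in[0,1]$, each clause carrying its arrival time. By monotonicity and the concentration of the number of clauses, it suffices to prove each part of Theorem 3.2 for $F_1$, with $\alpha$ equal to the stated bound. In particular, $|s|=O(\omega)$ by (2) below.

We use three standard tools. The first two concern a Poisson process $F$ with finite intensity measure $\Lambda$; see [15].

- *Mecke's formula.* For $\varphi\ge0$, the expected sum of $\varphi(C_1,\dots,C_r,F)$ over $r$-tuples of distinct points of $F$ is $\int E\varphi(C_1,\dots,C_r,F+C_1+\dots+C_r)\,d\Lambda^r$.
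- *The Poincaré inequality.* For bounded $\varphi$, we have $\operatorname{Var}\varphi(F)\le\int E(\varphi(F+C)-\varphi(F))^2\,d\Lambda(C)$.
- *Finner's inequality* [10]. If $f_i\ge0$ are functions of independent random variables, each of which is an argument of at most two of the functions, then $E\prod f_i\le\prod(Ef_i^2)^{1/2}$.

For an assignment $\sigma$, let $\sigma_i\in\{0,1\}^h$ be its restriction to community $i$. Let $\sigma^{i,b}$ be obtained from $\sigma$ by replacing $\sigma_i$ with $b$. If both $\sigma$ and $\sigma^{i,b}$ satisfy a formula and $b\ne\sigma_i$, we call $b$ an *alternative* of $\sigma$ at $i$. A clause is *critical for $i$* if it has literals true under $\sigma$, and all of them lie in community $i$.

Write $E_\sigma$ for expectation conditioned on $\sigma$ satisfying $F_1$, and similarly $E_{\sigma,\tau}$ for two assignments. The conditioning simply removes the violated clauses from the process. The alternatives at $i$ depend only on the clauses critical for $i$. Hence, under $E_\sigma$, the sets of alternatives at distinct communities are independent.

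Let $A\subseteq\{0,1\}^h$ have two or three elements. Let $f_A(r)+1$ be the expected number of distinct restrictions of its elements to a uniformly random set of $r$ coordinates. Put
$$\lambda_{\mathbf K}(A)=h\sum_lf_A(k_l),\qquad \lambda(A)=\sum_{\mathbf K}p_{\mathbf K}\lambda_{\mathbf K}(A),\qquad \lambda_*(A)=\min_{\mathbf K}\lambda_{\mathbf K}(A).$$
The minimum is over all types of length $k$ with at least two parts, each of size at most $h$. We abbreviate $\{0,b\}$ to $b$. Thus $\lambda(b)$ is the number $\lambda(j)$ of Section 3, where $j=|b|$ is the Hamming weight.

A given part falls in community $i$ with probability $h/n$, and each sign pattern has probability $2^{-k}$. Therefore, if $\sigma_i\in A$, the clauses satisfied by $\sigma$ and violated by some $\sigma^{i,b}$ with $b\in A$ arrive at rate
$$a\lambda(A).\tag{1}$$

The next lemma is proved in Appendix A.

**Lemma 4.1.** *In the following, $b$ and $b'$ range over the non-zero vectors.*

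*(a) $\lambda_*(b)\ge\max(k,|b|)$.*

*(b) If $h$ is tight, then $\lambda_*=\lambda_{(k-1,1)}$, and*
$$\Big|\sum_b2^{-\lambda_*(b)}-(3/4)^h\Big|\le2^{-0.9k},\qquad \sum_b4^{-\lambda_*(b)}\le4^{1-k}(5/4)^h,\qquad \sum_{b\ne b'}2^{-\lambda_*(\{0,b,b'\})}\le0.65^k.$$

*(c) If $h\le k-2$ or $h=\lfloor1.01k\rfloor$, then $\sum_b2^{-\lambda_*(b)}\le0.748^k$.*

**Proof of Theorem 3.1:** By Lemma 4.1(b),
$$2^{-k}\Gamma\le(1+o_k(1))\,\omega,\tag{2}$$
and for $P=P_{(k-1,1)}$ we have $\Gamma=((3/4)^{h-k+1}+o_k(1))\Delta_k$. Apply Theorem 3.2 with $\varepsilon/2$. For part (a), note that every subsequence has a further subsequence along which $h$ is constant or tends to infinity. ∎

Suppose that $h$ is tight. Let $N_t$ be the number of alternatives of $\sigma$ at a fixed community in $F_t$, and let $\pi$ be the probability under $E_\sigma$ that $N_1\ge1$. Since $\lambda(A)=O(k^2)$, we have $e^{-a\lambda(A)}=(1+O(k^2\omega))2^{-\lambda(A)}$. Thus (1) and Lemma 4.1(b) give
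$$E_\sigma N_1=\gamma+O(\eta),\qquad E_\sigma N_1(N_1-1)\le\eta,\qquad \pi=\gamma+O(\eta).\tag{3}$$

**Proof of Theorem 3.2(b):** The expected number of solutions of $F_1$ is $e^{sn}$. If $h$ is not tight, then $s<0$ and we are done.

If $h$ is tight, then $s=\gamma/(2h)-\varepsilon\omega$. A satisfiable formula has a solution $\sigma$ with no alternative lexicographically larger than $\sigma_i$ at any $i$. For each non-zero value of $b\oplus\sigma_i$, we have $b>\sigma_i$ for half of the values of $\sigma_i$. By Bonferroni's inequality and (3), the probability of a larger alternative at $i$, averaged over $\sigma_i$, is at least $\gamma/2-O(\eta)$. By independence, the expected number of such solutions is at most
$$e^{sn}\big(1-\gamma/2+O(\eta)\big)^B\le e^{-\varepsilon\omega n/2}.\qquad ∎$$

We turn to part (a), where $s=2^{-k}\Gamma+\varepsilon\omega>0$. For tight $h$, a solution of $F_1$ will be discounted by a factor $1/2$ for each community at which it has an alternative. At earlier times we use the conditional expectation of this weight.

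Fix $t$, and let $\sigma$ satisfy a formula $G$. *Continue* $G$ by an independent copy of the process, run for time $1-t$ and conditioned to be satisfied by $\sigma$. Let $p_i(\sigma,b)$ be the probability that $b$ is the lexicographically first alternative at $i$ in the continued formula, and put $u_i(\sigma)=\sum_bp_i(\sigma,b)$. If $h$ is not tight, set instead $p_i=u_i=\pi=0$. Define
$$R(\sigma)=\prod_{i=1}^B\frac{1-u_i(\sigma)/2}{1-\pi/2},\qquad X_{G,t}(\sigma)=2^{-n}e^{atn}R(\sigma),$$
and let $X_{G,t}(\sigma)=0$ if $\sigma$ violates $G$. By (2) and (3), $R\le e^{2\omega n}$. By the independence of the communities,
$$X_{G,t}(\sigma)=EX_{G+G',1}(\sigma),\tag{4}$$
where $G'$ is an unconditioned copy of $F_{1-t}$. We write $X$ for $X_{F_t,t}$.

A *state* is a pair $S=(G,\rho)$, where $\rho$ is a partial assignment. Variables assigned by $\rho$ are *pinned*, and the others are *free*. Put $\theta=\varepsilon\omega/10$ and
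$$M(S)=e^{-\theta n}+\sum_{\sigma\supseteq\rho}X_{G,t}(\sigma),\qquad \mu_S(\sigma)=\mathbf 1_{\sigma\supseteq\rho}\,\frac{X_{G,t}(\sigma)}{M(S)}.$$
The measure $\mu_S$ has total mass less than $1$. For a clause $C$, put
$$d(S,C)=\frac{M(G+C,\rho)}{M(G,\rho)}-1,\qquad L(S,C)=-\ln(1+d(S,C)).$$
The term $e^{-\theta n}$ ensures that $|L|\le n$. We call $C$ *expensive in $S$* if $d(S,C)<-3/4$.

Let $v_C(\sigma)$ indicate that $\sigma$ violates $C$. Adding $C$ multiplies $X_{G,t}(\sigma)$ by $1-v_C(\sigma)+g_C(\sigma)$, where $g_C(\sigma)=0$ unless $C$ is critical for some $i$. In that case $u_i$ drops to some $u_i'$, and $g_C(\sigma)=(u_i-u_i')/(2-u_i)\le u_i-u_i'$. A clause that removes all alternatives removes the first one. Hence $0\le g_C\le1$ and
$$g_C(\sigma)\le\sum_{i\text{ met by }C}\ \sum_bp_i(\sigma,b)\,v_C(\sigma^{i,b}).\tag{5}$$
Since $d(S,C)=\sum_\sigma\mu_S(\sigma)(g_C(\sigma)-v_C(\sigma))$, we obtain, for any fixed set of variables of $C$,
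$$|d(S,C)|\le1,\qquad E_{\text{signs}}|d(S,C)|\le(k+1)2^{-k}.\tag{6}$$
Also, $d(S,C)\ge0$ if $\rho$ satisfies $C$.

Let $S_0=(F_t,\emptyset)$, $M_t=M(S_0)$ and $D(t)=-\frac1nE\ln M_t$. In the next two lemmas, $C$ has law $P$ and is independent of $F_t$.

**Lemma 4.2.** *For an absolute constant $A_0$,*
$$2^kE\,d(S_0,C)^2\le A_0\big(D(t)+\omega e^{-k(1-t)/2}+\eta\big)+o(1).$$

**Lemma 4.3.** *We have*
$$2^kE\big[L(S_0,C)\,\mathbf 1_{C\text{ expensive in }S_0}\big]\le\eta+o(1),\qquad EL(S_0,C)^2=o(n).$$

**Proof of Theorem 3.2(a):** The set of distinct clauses of $F_t$ is a finite Markov chain. By (4) and the backward equation, for fixed $G$,
$$\partial_t\ln M(G,\emptyset)=-\alpha n\,E_C\,d((G,\emptyset),C).$$
Adding the contribution of the arrivals gives $D'(t)=\alpha E[d-\ln(1+d)]$, where $d=d(S_0,C)$. The expression in brackets is at most $2d^2$ for $d\ge-3/4$, and at most $L(S_0,C)$ otherwise. As $\alpha\le2^k$, the two lemmas yield
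$$D'(t)\le2A_0D(t)+O\big(\omega e^{-k(1-t)/2}+\eta\big)+o(1).$$
Since $M_0=1+e^{-\theta n}$, Gronwall's inequality gives
$$D(1)\le O(\omega/k+\eta)+o(1)\le\theta/2.$$
By the Poincaré inequality and Lemma 4.3, $\operatorname{Var}\ln M_1=o(n^2)$. Thus $M_1>e^{-\theta n}$ w.h.p., which means that $F_1$ has a solution. ∎

To prove Lemmas 4.2 and 4.3, we need to know that most pairs of solutions look independent. Given $\sigma$ and $\tau$, choose a uniformly random community $i$, and permute the coordinates of $\sigma_i\oplus\tau_i$ uniformly at random. Call the result $Y$. With entropy $H$ measured in bits, put
$$\kappa=1-\frac{H(Y)}h,\qquad q_r=\Pr(Y_1=\dots=Y_r=0),\qquad \psi=\sum_{\mathbf K}p_{\mathbf K}\prod_lq_{k_l}.$$
The Hamming distance between $\sigma$ and $\tau$ is $(1-q_1)n$. A random clause is violated by both with probability $2^{-k}(\psi+o(1))$. The following lemma is also proved in Appendix A.

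**Lemma 4.4.** *There are absolute constants $\kappa_0,c_1\in(0,0.01)$ with the following properties.*

*(a) If $\kappa\le\kappa_0$, then $q_1\le0.51$, $\psi\le0.97\kappa+\eta$, and for all $r\le h$,*
$$q_r\le\max(1.9\kappa,\,0.74^r),\qquad q_r\le\max(20\kappa,\,0.54^r).$$

*(b) If $\kappa_0\le\kappa\le1-\kappa_0$, then $\psi\le\kappa-c_1$.*

*(c) If $\psi\ge1-2\kappa_0$, then $\psi\le\kappa-c_1(1-q_1)+\beta$, where $\beta=0.76^k$ for tight $h$ and $\beta=0.749^k$ otherwise.*

The *profile* of a pair is the multiset of the numbers $|\sigma_i\oplus\tau_i|$. It determines the law of $Y$. Profiles correspond to partitions of integers not exceeding $n$, so there are $e^{o(n)}$ of them. Each difference vector with a given profile has probability $2^{-BH(Y)}$ under $B$ independent copies of $Y$. Hence at most $2^{(2-\kappa)n}$ pairs have that profile. For any random $\Phi(\sigma,\tau)\ge0$ determined by $F_t$, it follows that
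$$E\sum_{\text{profile}}X(\sigma)X(\tau)\Phi\le e^{n(at\psi-\kappa\ln2)+o(n)}\max_{\text{profile}}E_{\sigma,\tau}\big[R(\sigma)R(\tau)\Phi\big].\tag{7}$$

**Lemma 4.5.** *For all $t\in[0,1]$,*
$$E\sum_{\sigma,\tau:\ \kappa>\nu}X(\sigma)X(\tau)\le e^{-5\theta n}.$$

**Proof:** Use (7) with $\Phi=1$ and $R(\sigma)R(\tau)\le e^{4\omega n}$. Note that
$$at\psi-\kappa\ln2=(t\psi-\kappa)\ln2-st\psi.$$
If $\nu<\kappa\le1-\kappa_0$, then Lemma 4.4(a),(b) gives $t\psi-\kappa\le-0.02\nu$. The same bound holds if $\kappa>1-\kappa_0$ and $t\psi\le1-2\kappa_0$. Together, these profiles contribute at most $e^{-\omega n}$.

For the remaining profiles, $t\psi>1-2\kappa_0$, and Lemma 4.4(c) gives
$$t\psi-\kappa\le\beta-c_1(1-q_1)-(1-t)/2.$$
If $h$ is not tight, then $R=1$, $\beta=o_k(\omega)$ and $st\psi\ge0.98\,\varepsilon\omega$, which finishes the proof. If $h$ is tight, the contribution is again at most $e^{-\omega n}$, unless $t\ge1-k^{-10}$ and $1-q_1\le k^{-10}$. Assume that $t\ge1-k^{-10}$, and call a pair *close* if $1-q_1\le k^{-10}$.

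By $2X(\sigma)X(\tau)\le X(\sigma)^2+X(\tau)^2$ and symmetry, the close pairs contribute at most
$$e^{-sn}(1-\pi/2)^{-2B}\sum_{\tau\text{ close to }\sigma}E_\sigma\Big[\mathbf 1_{\tau\text{ satisfies }F_t}\prod_i(1-u_i(\sigma)/2)^2\Big],\tag{8}$$
for any fixed $\sigma$. Fix $\tau$, and let $I$ be the set of communities on which it differs from $\sigma$. Then $|I|\le2k^{-9}B$. For $i\in I$, let $\mathcal A_i$ be the event that every clause of $F_t$ violated by $\sigma^{i,\tau_i}$ meets another community of $I$. If $\tau$ satisfies $F_t$, then all the $\mathcal A_i$ occur.

The event $\mathcal A_i$ depends only on the clauses critical for $i$, and contains the event that $\tau_i$ is an alternative. Only a fraction $O(k^{-8})$ of the rate (1) comes from clauses meeting another community of $I$. So the probabilities of these two events differ by a factor $1+O(k^{-6})$. Using independence, and then summing over all $\tau$, we bound the sum in (8) by
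$$\Big(E_\sigma\big[(1-u_i/2)^2(1+N_t)\big]+O(k^{-6})E_\sigma N_t\Big)^B.$$
Now $(1-u_i/2)^2\le1-3u_i/4$, and $u_i>0$ forces $N_t\ge1$. Also $E_\sigma u_i=\pi$ and $E_\sigma N_t=(1+o_k(1))\gamma$. Hence
$$E_\sigma\big[(1-u_i/2)^2(1+N_t)\big]\le1+E_\sigma N_t-\tfrac32\pi=1-\gamma/2+o_k(k\omega).$$
Thus (8) is at most $\exp(n(-s+\gamma/(2h)+o_k(\omega)))\le e^{-0.9\varepsilon\omega n}$. As $5\theta=\varepsilon\omega/2$, the lemma follows. ∎

**Proof of Lemma 4.2:** Put $\chi(\sigma,\tau)=2^kE_C[g_C(\sigma)g_C(\tau)]$. By (5), $\chi\le k$. Since $d$ is a difference of two non-negative sums, writing $\mu=\mu_{S_0}$ we get
$$2^kE_C\,d(S_0,C)^2\le\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)(\psi+\chi)+o(1).\tag{9}$$

Call $\sigma$ *loose* if $\sum_iu_i(\sigma)>10\omega n$. We have $E_\sigma e^{u_i}\le1+2\pi$ and $2\pi B\le5\omega n$. Therefore
$$E\sum_{\sigma\text{ loose}}X(\sigma)\le e^{(2+5-10)\omega n}=e^{-3\omega n}.\tag{10}$$
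Call a pair of solutions *typical* if $\kappa\le\nu$ and neither is loose. We claim that, with $c=1/200$,
$$E\sum_{\text{typical}}X(\sigma)X(\tau)e^{cn(\psi+\chi)}\le e^{n\zeta},\qquad\text{where }\zeta=O\big(\omega e^{-k(1-t)/2}+\eta\big).\tag{11}$$

By Lemma 4.4(a), $(at+c)\psi-\kappa\ln2\le\eta$ for these pairs. If $h$ is not tight, then $R=1$ and $\chi=0$, so (11) follows from (7). Assume that $h$ is tight.

Let $J(b,b')$ be the probability that $b$ and $b'$ agree on a random set of $\lceil0.9k\rceil$ coordinates, and put
$$y_i=\sum_{b,b'}p_i(\sigma,b)\,p_i(\tau,b')\,J(b,b')\in[0,1].$$
Multiply the bounds (5) for $\sigma$ and $\tau$, and average over the signs. A term indexed by $(i,b)$ and $(i',b')$ survives only if $\sigma^{i,b}$ and $\tau^{i',b'}$ agree on the variables of $C$. For a typical pair, the averages of $u_i(\sigma)$ and of $u_i(\tau)$ over $i$ are $O(k\omega)$. Up to $o(1)$, the contributions to $\chi$ are bounded as follows.

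- The terms with $i\ne i'$ contribute $O(k^4\omega^2)$.
- Suppose that $i=i'$ and the part in $i$ has size less than $0.9k$. Then $\sigma$ and $\tau$ must agree on the other parts. By Lemma 4.4(a), these terms contribute $O(k^2\omega)\max(1.9\nu,0.74^{0.1k})$.
- At most one part has size at least $0.9k$. It contributes at most $\frac1B\sum_iy_i$.

Consequently $n\chi\le\eta n+h\sum_iy_i$. By (7) and Hölder's inequality with exponents $4,4,2$, it suffices to bound $E_{\sigma,\tau}R(\sigma)^4$ and $E_{\sigma,\tau}\exp(2ch\sum_iy_i)$ when $\kappa\le\nu$.

The weight $R(\sigma)$ does not decrease when clauses satisfied by $\sigma$ are added. Dropping the conditioning on $\tau$, and using $E_\sigma u_i=\pi$, we obtain
$$E_{\sigma,\tau}R(\sigma)^4\le E_\sigma R(\sigma)^4\le\exp\big(O(B\,E_\sigma u_i^2)\big).$$
The number $u_i^2$ is the probability that two independent continuations both leave an alternative, say $b$ and $b'$. Apply the union bound. By (1) and Lemma 4.1(a), the terms $b=b'$ sum to at most $e^{-ak(1-t)}E_\sigma N_1$. The other terms sum to at most $E_\sigma N_1(N_1-1)$, since the rate of a union is at most the sum of the rates. By (3), $B\,E_\sigma u_i^2=O(\omega e^{-k(1-t)/2}+\eta)n$, as needed.

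Next we estimate $E_{\sigma,\tau}y_i$. Put $\lambda=\lambda(b\oplus\sigma_i)$ and $\lambda'=\lambda(b'\oplus\tau_i)$. The clauses that remove the alternative $b$ of $\sigma$ have rate $a\lambda$. Discard those whose literals outside community $i$ are all false under $\tau$ as well. Their rate is at most
$$ah\Big(\sum_{\mathbf K}p_{\mathbf K}\sum_l\prod_{l'\ne l}q_{k_{l'}}+o(1)\Big)\le0.52\,ah.$$
Indeed, by Lemma 4.4(a), the term $l=1$ is at most $0.51$, and each other term is at most $\max(1.9\nu,0.74^{k/2})$. The clauses not discarded are satisfied by both $\tau$ and $\tau^{i,b'}$. Doing the same for $b'$ gives two disjoint families of clauses, neither affected by the conditioning. Taking the continuations into account as well,
$$E_{\sigma,\tau}\big[p_i(\sigma,b)p_i(\tau,b')\big]\le e^{-a(\lambda+\lambda'-1.04h)}\le2\cdot2^{1.04h-\lambda-\lambda'}.$$
The matrix $J$ is symmetric and non-negative, with row sums at most $2^{h-0.9k}$, so this number bounds its operator norm. By Lemma 4.1(b) and $h\le1.01k$,
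$$E_{\sigma,\tau}y_i\le2\cdot2^{2.04h-0.9k}\,4^{1-k}(5/4)^h\le2^{-k/2}.$$
Each clause is critical for at most one community under $\sigma$ and at most one under $\tau$. So it affects at most two of the $y_i$, and Finner's inequality gives
$$E_{\sigma,\tau}\exp\Big(2ch\sum_iy_i\Big)\le\big(1+e^{4ch}2^{-k/2}\big)^{B/2}\le e^{\eta n}.$$
This proves (11).

Apply Markov's inequality to Lemma 4.5, (10) and (11), and recall that $M_t\ge e^{-\theta n}$. With probability $1-o(1)$, all pairs outside a set of $\mu\otimes\mu$-mass $o(1)$ are typical and satisfy
$$c(\psi+\chi)\le\zeta+2\eta-\tfrac2n\ln M_t.$$
The exceptions contribute $o(1)$ to the expectation of (9), because $\psi+\chi\le k+1$. Finally, $E(-\ln M_t)_+\le nD(t)+EM_t\le nD(t)+2$. The lemma follows. ∎

**Proof of Lemma 4.3:** Write $F=F_t$ and $C_0=C$. We satisfy an expensive clause by pinning one or two of its variables, and then repair the clauses containing them. When two variables are available, the repair has to continue only if two different repairs both meet an expensive clause. This makes the recursion contract.

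*Step 1: Spread states.* Call a state $S$ *spread* if the pairs with $\kappa>\nu$ have $\mu_S\otimes\mu_S$-mass at most $\nu$. Let $\mathcal G$ be the event that every variable is in at most $\ln n$ clauses of $F$, and that every state whose formula is obtained from $F$ by deleting at most $\ln^3n$ clauses is spread.

By Mecke's formula, summing the quantity in Lemma 4.5 over all deletions of $r$ clauses multiplies its expectation by $(\alpha nt)^r/r!$. For $r\le\ln^3n$ this factor is $e^{o(n)}$. Pinning only removes terms, and $M\ge e^{-\theta n}$. Markov's inequality and the Poisson tail bound for the degrees therefore give $\Pr(\mathcal G)\ge1-n^{-2}$.

A variable is *biased* in $S$ if one of its values has $\mu_S$-mass greater than $3/4$. The assignments violating an expensive clause have mass greater than $3/4$. Hence all its variables are biased, and on any set of $k$ variables at most one sign pattern is expensive.

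Let $S$ be spread, and put $m_x=\sum_\sigma\mu_S(\sigma)(-1)^{\sigma(x)}$. The average of $m_x^2$ over all variables is $\sum\mu_S(\sigma)\mu_S(\tau)(2q_1-1)$. As $H(Y_1)\ge1-\kappa$, Pinsker's inequality gives $|2q_1-1|\le\sqrt{2\kappa\ln2}$. So this average is at most $1.2\sqrt\nu$. A biased variable has $|m_x|>1/2$, and thus at most $5\sqrt\nu\,n$ variables are biased. Put $\delta=10\sqrt\nu$. We shall use two facts about spread states.

(i) A clause drawn from $P$, conditioned to contain a given variable, has all its variables biased with probability at most $\delta$. Indeed, since $P$ is split, the clause has a variable distributed uniformly outside the community of the given one.

(ii) Let $x_0$ be a uniformly chosen variable of the last, and hence smallest, part of $C_0$. Given $x_0$, the probability that $C_0$ is expensive is at most $40\nu\,2^{-k}\,\mathbf 1_{x_0\text{ biased}}$. Indeed, the other parts must carry a pattern of mass greater than $3/4$, so the pairs agreeing on them have mass greater than $9/16$. These parts have total size at least $k/2$. By the last bound of Lemma 4.4(a), the expected mass of the agreeing pairs is at most $20\nu+\nu+o(1)$.

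*Step 2: Runs.* A *frame* $(G,\rho,T)$ consists of a state and a set $T$ of one or two free variables. For $C'\in G$ meeting $T$, let $G^{<C'}$ be obtained from $G$ by deleting $C'$ and all later clauses that meet $T$. For $b\in\{0,1\}^T$, the *$b$-run* restores the clauses meeting $T$ in order of arrival, adding each $C'$ to the state $(G^{<C'},\rho\cup b)$. The *free run* does the same with $\rho$ in place of $\rho\cup b$. The *cost* of the frame is $\ln4+2\sum|d|$, the sum being over all steps of all these runs, of which there are at most five.

Let $G_T$ be $G$ without the clauses meeting $T$. By the symmetry of signs, $X_{G_T,t}$ does not depend on the values of the variables in $T$. Hence $M(G_T,\rho)\le4M(G_T,\rho\cup b)$. We telescope along the free run using $\ln(1+d)\le|d|$, and along the $b$-run using $L\le2|d|$ at inexpensive steps. This gives
$$\ln\frac{M(G,\rho)}{M(G,\rho\cup b)}\le\operatorname{cost}(G,\rho,T)+\sum_{\text{expensive steps of the }b\text{-run}}L.\tag{12}$$

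Suppose that $\rho$ and $T$ are fixed, and that $G\subseteq F$ is selected using only variable sets and arrival times. Reveal the signs of the clauses of a run in order. By (6), each $|d|$ is at most $1$ and has conditional mean at most $(k+1)2^{-k}$. The number of steps is dominated by a Poisson variable of mean $2k2^k$. Therefore
$$E\operatorname{cost}(G,\rho,T)^2=O(k^4).\tag{13}$$

*Step 3: Chains.* If $C_0$ is expensive in $S_0$, it forms a *chain* of length $0$, with frame $(G_0,\rho_0,T_0)=(F,\emptyset,\{x_0\})$. A chain of length $j-1$ is extended by choosing $x_j\in T_{j-1}$, $b_j\in\{0,1\}^{T_{j-1}}$, and a clause $C_j\in G_{j-1}$ that contains $x_j$ and is expensive in
$$S_j=\big(G_{j-1}^{<C_j},\ \rho_{j-1}\cup b_j\big).$$
The new frame depends on $j$ modulo $3$.

- If $j\equiv1$, then $(G_j,\rho_j)=S_j$, and $T_j$ consists of the first two free variables of $C_j$.
- If $j\equiv2$, then $(G_j,\rho_j,T_j)=(G_{j-1}-C_j,\rho_{j-1},T_{j-1})$.
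- If $j\equiv0$, then $(G_j,\rho_j)=S_j$, and $T_j$ consists of the first free variable of $C_j$ outside the community of $x_j$. If there is none, we take its first free variable.

If $j\not\equiv2$ and $C_j$ has fewer than two free variables in $S_j$, the chain is *stuck* and is not extended. The cost of any other chain is the cost of its last frame.

Put $r_1=\lceil3\ln n\rceil$. Suppose that $C_0$ is expensive, that no chain is stuck, and that none has length $r_1$. We claim that
$$L(S_0,C_0)\le\text{the total cost of all chains}.\tag{14}$$
For a chain of length $j$, let $V$ be the total cost of this chain and all its extensions. We show by downward induction that $V\ge L(S_j,C_j)$ if $j\not\equiv2$, and that $V$ bounds the left side of (12) for the last frame and every $b$ if $j\equiv2$.

For $j\equiv2$ this is immediate from (12). Otherwise, note that if $b$ satisfies $C_j$, then
$$M(G_j+C_j,\rho_j)\ge M(G_j,\rho_j\cup b).$$
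So the left side of (12) bounds $L(S_j,C_j)$, which settles the case $j\equiv0$.

For $j\equiv1$, let $b$ and $b'$ be the two assignments of $T_j$ that make exactly one of the two corresponding literals of $C_j$ true. They are complementary. If the $b'$-run has no expensive step, apply (12) with $b'$. Otherwise, let $C'$ be expensive in that run. Then $b'$ does not satisfy $C'$, and so $b$ does. Using also (6),
$$M(G_j+C_j,\rho_j)\ge M(G_j-C',\rho_j\cup b),\qquad M(G_j,\rho_j)\le2M(G_j-C',\rho_j).$$
Thus $L(S_j,C_j)$ is at most $\ln2$ plus the value $V$ of an extension by $C'$. Since every cost is at least $\ln4$, this proves (14).

*Step 4: Counting chains.* On $\mathcal G$, all states of chains of length at most $r_1$ are spread. We therefore count only chains all of whose states $S_j$ are spread.

At each step there are at most $8$ choices of $(x_j,b_j)$, and the clauses containing a given variable have total intensity at most $k2^k$. By Mecke's formula, an expected sum over chains of length $r$ is at most $(8k2^k)^r$ times the largest, over these choices, of the corresponding expectations in the following experiment. Draw $C_1,\dots,C_r$ successively, each from $P$ conditioned to contain $x_j$ and with a uniform arrival time, and add them to $F$.

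Condition on $F$, on $x_0$, on the arrival times, and on the variable sets of the $C_j$ with $j\ge1$ and $j\not\equiv2$. These data determine all the $T_j$, $x_j$ and $\rho_j$. The state $S_j$ contains none of $C_0,\dots,C_j$. It is thus determined by the data together with $C_{j+1},\dots,C_r$.

We may therefore integrate out the remaining randomness of $C_0,C_1,\dots,C_r$, in this order. The requirement that $S_j$ be spread and $C_j$ expensive gives a factor of at most $40\nu2^{-k}$ for $j=0$, by (ii). It gives at most $\delta2^{-k}$ for $j\equiv2$, by (i), and at most $2^{-k}$ otherwise. Hence the expected number of chains of length $r$ is at most
$$(8k)^r\delta^{\lfloor r/3\rfloor}=O(k^2e^{-r}).\tag{15}$$

To include the cost, treat the last clause differently. For $r\ge1$, integrate only its signs. This leaves $2^{-k}$ times the cost times the indicator that $S_r$ is spread and all variables of $C_r$ are biased. Now average over $F$ and the variable set of $C_r$. The state $S_r$ does not depend on this set, so the indicator has mean at most $\delta$. The formula $G_r$ is a subset of $F$ to which (13) applies. By Cauchy–Schwarz, the average of the cost times the indicator is $O(k^2\sqrt\delta)$. For $r=0$, argue in the same way with the indicator in (ii), noting that $x_0$ is uniform. Thus the expected total cost of the chains of length $r$ is
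$$O\big(2^{-k}k^4\nu^{5/4}e^{-r}\big).\tag{16}$$

*Step 5: Stuck chains.* Being stuck is determined by the data conditioned on in Step 4. We show that, in that experiment, it happens within $r_1$ steps with probability at most $n^{-2}$. By (15), the expected number of stuck chains of length at most $r_1$ is then $O(k^2n^{-2})$.

Suppose first that $h\ge\sqrt n$. Reveal the variables of $C_j$ other than $x_j$ one at a time. Each is pinned with conditional probability at most $2r_1/(h-k)$. Getting stuck requires at least $k-2$ of them to be pinned, and the bound follows.

Now suppose that $h<\sqrt n$, so that $B>\sqrt n$. Consider only the clauses $C_j$ with $j\ge1$ and $j\not\equiv2$. A part of $C_j$ is *outer* if it does not contain $x_j$. An outer part is a *repeat* if its community contains $x_0$ or was met by an earlier one of these clauses. There are at most $kr_1$ outer parts, and each is a repeat with conditional probability at most $(kr_1+1)/(B-k)$. So there are at most four repeats, except with probability at most $n^{-2}$.

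Assume this, and fix a community $Q$. It contains $x_0$ or an outer part on at most five occasions. If $j\equiv0$ and $T_j\subseteq Q$, then either this is one of those occasions, or all outer variables of $C_j$ are pinned and so $C_j$ has a repeat. There are thus at most $9$ such $j$. If $j\equiv1$ and $T_j$ meets $Q$, then either $Q$ contains an outer part of $C_j$, or $T_{j-1}\subseteq Q$. There are at most $14$ such $j$. Hence $Q$ contains at most $37$ pinned variables.

The pinned variables of $C_j$ lie in its repeats and in the part containing $x_j$. They number at most $5\cdot37<k-1$, so the chain is not stuck.

*Step 6: Conclusion.* By (15) and Step 5, outside an event of probability $O(k^2n^{-2})$, the event $\mathcal G$ holds, no chain is stuck, and none has length $r_1$. On the exceptional event we use $|L|\le n$. Since $0.77^{5/4}<0.73$, summing (16) over $r$ and applying (14) proves the first assertion.

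For the second, fix $r_0$. On $\mathcal G$, the chains of length at most $r_0$ have total cost at most $K=(\ln n)^{O(r_0+1)}$. The longer chains counted in Step 4 have total cost $Z$, with $EZ\le e^{-r_0}$. Also, $|L|\le\ln4$ if $C_0$ is not expensive. Thus $L^2\le4K^2+2nZ$ outside the exceptional event, and $\limsup_n EL^2/n\le2e^{-r_0}$, uniformly in $t$. Let $r_0\to\infty$. ∎

## 5 Conclusions

For long clauses and a growing number of communities, the collapse of the threshold found in [3] requires single-community clauses. Without them, the threshold is asymptotic to $2^k\ln2$, and its largest possible deficit is asymptotic to $(3/2)^{k-1}/k$.

Several questions remain. Our proof says nothing about small $k$; for instance, is the threshold for type $(2,1)$ and $h=2$ smaller than $r_3$? When $\Gamma=o_k(\Delta_k)$, Theorem 3.2 does not identify the order of the deficit, and the type $(k/2,k/2)$ with $h=k/2$ is a natural next case. Finally, we have not treated communities of unequal sizes.

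## References

[1] D. Achlioptas and Y. Peres, "The threshold for random $k$-SAT is $2^k\log2-O(k)$", J. Amer. Math. Soc. 17 (2004), 947–973.

[2] D. Achlioptas and F. Vorobyev, "The random $k$-SAT threshold", arXiv:2612.21251.

[3] D. Barak-Pelleg, D. Berend and J. C. Saunders, "A model of random industrial SAT", arXiv:1908.00089.

[4] G. Carenini, Electronic Colloquium on Computational Complexity, Report 2026/229.

[5] A. Coja-Oghlan and K. Panagiotou, "Catching the $k$-NAESAT threshold", Proc. STOC (2012).

[6] A. Coja-Oghlan and K. Panagiotou, "The asymptotic $k$-SAT threshold", Adv. Math. 288 (2016), 985–1068.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006).

[8] J. Ding, A. Sly and N. Sun, "Proof of the satisfiability conjecture for large $k$", Ann. of Math. 196 (2022), 1–388.

[9] O. Dubois and Y. Boufkhad, "A general upper bound for the satisfiability threshold of random $r$-SAT formulae", J. Algorithms 24 (1997), 395–420.

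[10] H. Finner, "A generalization of Hölder's inequality and some probability inequalities", Ann. Probab. 20 (1992), 1893–1901.

[11] J. Giráldez-Cru and J. Levy, "A modularity-based random SAT instances generator", Proc. IJCAI (2015), 1952–1958.

[12] K. He, Z. Li and K. Yang, "Condensation and counting in random $k$-SAT", arXiv:2612.43793.

[13] A. Johansson, J. Kahn and V. Vu, "Factors in random graphs", Random Structures & Algorithms 33 (2008), 1–28.

[14] L. M. Kirousis, E. Kranakis, D. Krizanc and Y. C. Stamatiou, "Approximating the unsatisfiability threshold of random formulas", Random Structures & Algorithms 12 (1998), 253–269.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).

[16] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations", Information and Control 36 (1978), 133–156.

[17] OpenAI, "A limiting satisfiability threshold for every fixed clause size", preprint (2026), github.com/openai/math. See also the exposition by D. Gamarnik, arXiv:2611.10139.

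## Appendix A: Proofs of Lemmas 4.1 and 4.4

**Proof of Lemma 4.1:** (a) For $A=\{0,b\}$ and $r\ge1$, we have $f_A(r)\ge r/h$ and $f_A(r)\ge f_A(1)=|b|/h$.

For the other parts, classify the coordinates on which $A$ is not constant by the partition of $A$ that they induce. The number of distinct restrictions to a set, minus one, is the minimum of $|A|-1$ and the number of classes that the set meets. This function is submodular, so its average $f_A(r)$ is concave in $r$, with $f_A(0)=0$. Moving a variable from a smaller part to a larger one therefore does not increase $\lambda_{\mathbf K}(A)$. For $h\ge k/2$ and $w=\min(h,k-1)$, it follows that
$$\lambda_*(A)=h\big(f_A(w)+f_A(k-w)\big).\tag{17}$$

(b) Here $w=k-1$. Put $z=h-k+1\le0.01k+1$. If $|b|>z$, then $\lambda_*(b)=h+|b|$. The sum of $2^{-h-|b|}$ over all vectors is $(3/4)^h$. There are at most $2^{0.09k}$ vectors with $|b|\le z$, and each contributes at most $2^{1-k}$ to either sum. This proves the first estimate. The second follows from $\lambda_*(b)\ge k-1+|b|$.

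Two distinct vectors agree on a random set of $k-1$ coordinates with probability at most $z/h$. Hence (17) gives
$$\lambda_*(\{0,b,b'\})\ge2h-3z+|b\vee b'|.$$
The third sum is thus at most $8^z4^{-h}(5/2)^h\le0.65^k$.

(c) For $h=\lfloor1.01k\rfloor$, use (b) and $0.75^{1.01}<0.748$. For $h\le0.55k$, part (a) bounds the sum by $2^{-0.45k}$. In the remaining range, (17) gives $\lambda_*(b)\ge2h-h(1-x)^{k-h}$, where $x=|b|/h$. With $H_2$ the binary entropy function, the sum is at most
$$h\,2^{-h}\max_x2^{h\phi(x)},\qquad \phi(x)=H_2(x)-1+(1-x)^{k-h}.$$
If $h\le0.9k$, then $\max\phi=o_k(1)$, as one sees by separating $x\le k^{-1/2}$ from $x>k^{-1/2}$. If $h>0.9k$, use $k-h\ge2$. For $x\ge1/2$ we have $\phi(x)\le1/4$, and for $x\le1/2$,
$$\phi(x)\le H_2(x)-1.5x\le\log_2(1+2^{-1.5})<0.44.$$
In both cases the sum is at most $h2^{-k/2}\le0.748^k$. ∎

**Proof of Lemma 4.4:** We use two standard entropy inequalities [7, 16]. Since $Y$ is exchangeable, Han's inequality gives
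$$H(Y_1,\dots,Y_r)\ge r(1-\kappa),\qquad r\le h.\tag{18}$$
For any finite-valued random variable $Z$ and real function $\phi$, the Gibbs inequality gives
$$H(Z)\le E\phi(Z)+\log_2\sum_z2^{-\phi(z)}.\tag{19}$$

(a) Let $0<c<1$. Apply (19) to $(Y_1,\dots,Y_r)$, with $\phi=-cr$ at the zero vector and $\phi=0$ elsewhere. Together with (18), this yields
$$q_r\le\frac\kappa c+\frac{2^{-(1-c)r}}{cr\ln2}.$$
With $c=0.55$, either $q_r\le1.9\kappa$ or $q_r\le70\cdot2^{-0.45r}/r$. With $c=0.1$, either $q_r\le20\kappa$ or $q_r\le30\cdot2^{-0.9r}/r$. This proves both bounds for $r\ge70$. For $r<70$, (18) and Pinsker's inequality give $q_r\le0.51^r$ if $\kappa_0$ is small enough.

Consider any type in $P$. If $q_{k_l}\le1.9\kappa$ for some part, then, as there is another part, the product of the $q_{k_l}$ is at most $1.9\cdot0.51\,\kappa\le0.97\kappa$. Otherwise it is at most $0.74^k$. Averaging over the types gives the bound on $\psi$.

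(b) By (18), $H(Y_1)\ge\kappa_0$. So $q_1\le1-c_0$ for an absolute constant $c_0>0$. Also $H(Y_1,\dots,Y_r)\le1+(1-q_r)r$, whence $q_r\le\kappa+1/r$. Every type has a part of size at least $\sqrt k$, or has at least $\sqrt k$ parts. Therefore
$$\psi\le\max\Big((\kappa+k^{-1/2})(1-c_0),\ (1-c_0)^{\sqrt k}\Big)\le\kappa-c_0\kappa_0/2.$$

(c) Let $h'=\min(h,\lfloor1.01k\rfloor)$ and $Y'=(Y_1,\dots,Y_{h'})$. Compute $\lambda_{\mathbf K}$ and $\lambda_*$ for community size $h'$, giving them the value $0$ at the zero vector. Put $U=E\lambda_*(Y')/h'$. By Lemma 4.1(a), $U\ge1-q_1$. For every type in $P$, exchangeability gives
$$\sum_l(1-q_{k_l})=E\lambda_{\mathbf K}(Y')/h'\ge U.$$
Hence $\psi\le e^{-U}$. If $\kappa_0$ is small enough, the assumption $\psi\ge1-2\kappa_0$ now implies $1-\psi\ge0.9995\,U$.

By Hölder's inequality and Lemma 4.1(b),(c),
$$\sum_{b\ne0}2^{-0.999\lambda_*(b)}\le2^{0.001h'}\Big(\sum_{b\ne0}2^{-\lambda_*(b)}\Big)^{0.999}\le\beta\ln2.$$
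In the non-tight case we used $2^{0.00101}\cdot0.748^{0.999}<0.749$. Finally, (18) and (19) with $\phi=0.999\lambda_*$ give
$$1-\kappa\le\frac{H(Y')}{h'}\le0.999\,U+\beta\le1-\psi-0.0005(1-q_1)+\beta.$$
Take $c_1=\min(0.0005,\,c_0\kappa_0/2)$. ∎
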